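\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=1in,right=1in,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ve{\varepsilon}
\def\prox{\operatorname{Prox}}
\def\dist{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{\bf Sharp Accuracy Limits of Inexact Proximal Methods\\ for Convex and Weakly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

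\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. This paper determines how close to stationarity one can get when the proximal mapping of a convex or weakly convex function with bounded domain is available only with a fixed precision. An oracle provides the gradient of the Moreau envelope up to an error $\ve$, and the task is to find a point where this gradient has norm at most $c\ve$. The task is impossible for $c<1$, while known inexact proximal methods solve it for $c>2$. We settle the range $1<c<2$ for small $\ve$. Every deterministic method needs a number of calls exponential in the dimension, even for convex functions. For convex functions, a randomized method succeeds with any prescribed probability below one after a number of calls independent of the dimension. For weakly convex functions, the optimal success probability at subexponential cost is exactly $\sqrt{1-c^{-2}}$ if $c\le\sqrt2$ and $c/2$ if $c\ge\sqrt2$, and it is approached by a relaxed proximal point method with an explicit stepsize rule.}

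\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}\label{problem}
{\rm minimize}\quad g(x)\quad\text{over }\;x\in\R^n,
\end{equation}
where $g:\R^n\to(-\infty,\infty]$ is a proper, lower semicontinuous (l.s.c.), $\varrho$-weakly convex function with bounded domain. The function is accessible only through approximate evaluations of its proximal mapping. For fixed $\lambda\in(0,\varrho^{-1})$ and $\ve>0$, a call at $x$ returns a vector $p(x)$ with
\begin{equation}\label{oracle0}
\norm{p(x)-\prox_{\lambda g}(x)}\le\lambda\ve .
\end{equation}
Thus $\lambda^{-1}(x-p(x))$ is within $\ve$ of the gradient of the Moreau envelope $e_\lambda g$. Convergence theorems usually let the tolerance tend to zero, but round-off and the budget of the inner solver keep it positive in every computation. Khanh, Mordukhovich, Phat and Tran \cite{kmpt} give this difficulty as a reason for their adaptive error control. It leads to the following question: for which $c$, and at what cost, can one find a point satisfying
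\begin{equation}\label{goal0}
\norm{\nabla e_\lambda g(x)}\le c\ve\,?
\end{equation}
Three lines of earlier work bear on this question.

$\bullet$ Rockafellar \cite{rock} proves convergence of the inexact proximal point method under summable errors. Persistent and nonsummable errors in gradient and proximal methods are studied, e.g., in \cite{polyak,dgn,blmp,lv,lmt}, mainly through bounds on the error of particular algorithms.

$\bullet$ The {\em inexact reduced gradient method} of \cite{kmt} and its proximal version in \cite{kmpt} shorten the inexact gradient by $\ve$. They descend until the inexact gradient has norm at most $\ve+r$ for a chosen $r>0$, and then declare a {\em null iteration} and ask for a better oracle. The first null iteration therefore certifies \eqref{goal0} with $c=2+r/\ve$, at a cost independent of the dimension.

$\bullet$ Exponential lower bounds are known for optimization from erroneous function values \cite{sv,jlgj}. Separations between deterministic and randomized methods are known for nonsmooth nonconvex functions \cite{jklsz,ts}. Ding and Yuan \cite{dy} derive exponential lower bounds for constrained Goldstein stationarity from the hardness of Brouwer fixed points \cite{hpv,rub}.

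It is easy to see that $c<1$ is impossible and that an exhaustive search reaches every $c>1$. The factor two in \cite{kmpt} comes from using the triangle inequality twice, and so one may expect a better method to remove it. We know of no earlier result deciding this. Our {\em main results} hold for every $c\in(1,2)$, with the lower bounds requiring $\lambda\ve$ to be a sufficiently small fraction of the radius of the domain. This fraction does not depend on $n$.

$\bullet$ {\em The factor two is optimal for deterministic methods, even for convex functions.} Every deterministic method that guarantees \eqref{goal0} needs $e^{\Omega(n)}$ calls (Theorem~\ref{thm:det}).

$\bullet$ {\em For convex functions, randomization removes the factor two.} For each $\alpha>0$, some randomized method achieves \eqref{goal0} with probability at least $1-\alpha$ after a number of calls independent of $n$ (Theorem~\ref{thm:cvx}).

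$\bullet$ {\em For weakly convex functions, randomization removes it only with a limited probability.} For each $\varrho>0$, the optimal success probability at subexponential cost is
\begin{equation}\label{pi}
\pi(c):=\begin{cases}\sqrt{1-c^{-2}}&\text{if }\;1<c\le\sqrt2,\\ c/2&\text{if }\;\sqrt2\le c<2.\end{cases}
\end{equation}
A simple method attains $\pi(c)-\alpha$ at a polynomial cost independent of $n$ (Theorem~\ref{thm:upper}), while exceeding $\pi(c)+\alpha$ takes $e^{\Omega(n)}$ calls (Theorem~\ref{thm:lower}).

The first two results apply equally to smooth convex functions with an inexact gradient oracle. They give a smooth convex problem whose randomized query complexity is bounded in $n$ and whose deterministic query complexity is exponential in $n$. The randomized method for convex functions is obtained from the minimax theorem and has a very large constant, so we do not propose it for computation.

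Section~\ref{sec:prelim} fixes the model and treats the values $c<1$ and $c>2$. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:concl} lists the questions that remain open.

\section{Basic Definitions and Preliminaries}\label{sec:prelim}

All norms are Euclidean, $\B$ is the closed unit ball, and $t_+:=\max\{t,0\}$. For a closed convex set $C$, we write $\Pi_C$, $N_C$, and $\iota_C$ for its projection, normal cone, and indicator function. A function $g$ is {\em $\varrho$-weakly convex} if $g+\frac\varrho2\norm{\cdot}^2$ is convex. The Moreau envelope $e_\lambda g(x)$ and the proximal point $\prox_{\lambda g}(x)$ are the minimum value and the minimizer of $g+(2\lambda)^{-1}\norm{\cdot-x}^2$.

Replacing $g$ by $y\mapsto g(\lambda\ve y)/(\lambda\ve^2)$ reduces the problem to the case
\[
\lambda=\ve=1,
\]
which we assume from now on. This scaling multiplies $\varrho$ by $\lambda$ and divides the radius of the domain by $\lambda\ve$. High precision thus corresponds to a large radius.

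For $\varrho\in[0,1)$ and $R\ge1$, let $\mathcal G_\varrho(n,R)$ be the class of proper, l.s.c., $\varrho$-weakly convex functions on $\R^n$ with domain in $R\B$. For $g$ in this class, put $P:=\prox_g$ and $F:=e_1g$. By \cite[Lemma~2.5]{dd}, the mapping $P$ is Lipschitz continuous with constant $(1-\varrho)^{-1}$, we have $\nabla F(x)=x-P(x)$, and $F$ satisfies the {\em descent condition}
\begin{equation}\label{descent}
F(y)\le F(x)+\ip{\nabla F(x),y-x}+\tfrac12\norm{y-x}^2\quad\text{for all }\;x,y\in\R^n.
\end{equation}
Since $\norm{P}\le R$, integration along a ray gives $F(x)-F(0)\ge\frac12\norm x^2-R\norm x$, and hence
\begin{equation}\label{gap}
F(0)-\inf F\le R^2/2 .
\end{equation}
Let $\mathcal D(n,R)$ be the class of all $\mathcal C^1$-smooth functions satisfying \eqref{descent} and \eqref{gap}. Each of them has $\norm{\nabla F(0)}\le R$, and the convex ones have $1$-Lipschitz gradients. The envelope of a convex function is convex.

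\begin{Definition}[oracles and methods]\label{def:model}
A {\em proximal oracle} for $g$ is any mapping $p$ with $\norm{p(x)-P(x)}\le1$ for all $x$. A {\em gradient oracle} for $F$ is any mapping $G$ with $\norm{G(x)-\nabla F(x)}\le1$ for all $x$. For $F=e_1g$, the two notions correspond through $G(x)=x-p(x)$.

A {\em deterministic method with $N$ calls} selects at most $N$ query points and then an output $\hat x$, each as an arbitrary function of the preceding answers. A {\em randomized method} depends in addition, measurably, on a random seed. The method {\em succeeds} if the {\em residual} $\norm{\nabla F(\hat x)}$ is at most $c$. Its {\em success probability} on a class is the infimum of the probability of success over all functions in the class and all their oracles.
\end{Definition}

We use Hoeffding's inequality in the following form. If $\xi$ is uniformly distributed on $\{\pm d^{-1/2}\}^d$, called a {\em random sign vector} below, then
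\begin{equation}\label{hoeffding}
\PP\big(\ip{\xi,v}\ge t\big)\le e^{-dt^2/2}\quad\text{for all }\;v\in\B,\;t>0.
\end{equation}

The next proposition delimits the range of interest. Its first assertion is the descent estimate of \cite{kmt,kmpt} up to the first null iteration.

\begin{Proposition}\label{prop:outer}
The following assertions hold on $\mathcal G_\varrho(n,R)$.

{\bf(i)} If $c>2$, then some deterministic method always succeeds with at most $1+R^2/(c-2)^2$ calls.

{\bf(ii)} If $c>1$, then some deterministic method always succeeds with at most $\big(1+\frac{4R}{(c-1)(1-\varrho)}\big)^n$ calls.

{\bf(iii)} If $0<c<1$, then every method has success probability at most $e^{-n(1-c^2)/2}$.
\end{Proposition}

\begin{proof}
(i) Start at the origin. Return the current point $x$ if $\norm{G(x)}\le c-1$, and otherwise move a distance $t:=\norm{G(x)}-1>c-2$ in the direction of $-G(x)$. The derivative of $F$ in this direction is at most $-t$. By \eqref{descent}, the move decreases $F$ by at least $t^2/2$, and \eqref{gap} bounds the number of moves.

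(ii) Put $\eta:=(c-1)(1-\varrho)/2$ and query an $\eta$-net $\{x_i\}$ of $R\B$ with at most $(1+2R/\eta)^n$ points. Let $\widetilde P(x)$ be the mean of the vectors $\Pi_{R\B}(p(x_i))$ with weights $(2\eta-\norm{x-x_i})_+$. This is a continuous self-mapping of $R\B$ with $\|\widetilde P-P\|\le1+2\eta/(1-\varrho)=c$. Return a fixed point of $\widetilde P$.

(iii) Take $g:=\iota_{\{\xi\}}$ for a random sign vector $\xi$, with the oracle $p\equiv0$. The output $\hat x$ is independent of $\xi$. The inequality $\norm{\hat x-\xi}\le c$ implies that $\hat x\ne0$ and $\ip{\xi,\hat x}\ge\sqrt{1-c^2}\norm{\hat x}$, and so \eqref{hoeffding} applies.
\end{proof}

We also need cutoff functions with bounds independent of the dimension. By the theorem of Lasry and Lions \cite{ll}, for each $s>0$, every bounded $1$-Lipschitz function on $\R^n$ is within uniform distance $s$ of a $1$-Lipschitz $\mathcal C^1$-smooth function whose gradient has a Lipschitz constant depending only on $s$.

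\begin{Lemma}\label{lem:cutoff}
For every nonempty set $A\subset\R^n$ and every $r>0$, there is a $\mathcal C^1$-smooth function $\chi:\R^n\to[0,1]$ that equals $1$ on $A$ and vanishes where $\dist(\cdot,A)\ge r$. The norm and the Lipschitz constant of $\nabla\chi$ are bounded in terms of $r$ only.
\end{Lemma}

\begin{proof}
Approximate $\min\{\dist(\cdot,A),r\}$ as above with $s=r/4$. Compose the result with a smooth function $\R\to[0,1]$ equal to $1$ on $(-\infty,r/4]$ and to $0$ on $[3r/4,\infty)$.
\end{proof}

\section{Accuracy Limits of Inexact Proximal Methods}\label{sec:main}

Throughout this section, $c\in(1,2)$ is fixed. The first subsection constructs the vector field used by the oracles in both lower bounds. The other three subsections prove the results announced in Section~\ref{sec:intro}.

\subsection{A Continuous Mapping Whose Zeros Are Hard to Find}

A continuous field that points outward on a sphere vanishes somewhere inside. The next lemma gives such a field that has norm one at every point found with a moderate number of evaluations. Its construction is the path-following construction of Benyamini and Sternfeld \cite{bs} and of Hirsch, Papadimitriou and Vavasis \cite{hpv}. Exponential hardness at constant Euclidean accuracy is due to Rubinstein \cite{rub}, and the argument for (ii) is the usual one for randomly oriented chains \cite{cdhs}. We give a proof because we also need property (iii).

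\begin{Lemma}\label{lem:field}
Let $\kappa:=10^{-3}$. For a mapping $S:\R^d\to\B$, define
\[
u(x):=\Pi_\B\big((x-S(x))/\kappa\big)
\]
and call $x$ {\em regular} if $\norm{x-S(x)}\ge\kappa$, i.e., if $\norm{u(x)}=1$. There is an absolute constant $K$ such that, for every $d$, some random mapping $S$ with finitely many realizations has the following properties.

{\bf(i)} The field $u$ is $K$-Lipschitz, and $u(x)=x/\norm x$ whenever $\norm x\ge2$.

{\bf(ii)} If a randomized procedure evaluates $u$ at no more than $e^{d/1000}$ adaptively chosen points, then all of them are regular with probability at least $1-6e^{-d/1000}$.

{\bf(iii)} For each $\eta\in(0,1)$, there is $r_0\in(0,\eta]$, depending only on $\eta$, such that every realization of $S$ admits a random finite family of sets $A\subset\R^d$ with these properties: distinct sets are at distance at least $r_0$, each image $S(A)$ has diameter at most $\eta$, and each given point is covered with probability at least $1-\eta$.
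\end{Lemma}

\begin{proof}
{\em The path.} Call unit vectors $e_1,\ldots,e_N$ {\em admissible} if $|\ip{e_i,e_j}|\le1/12$ for $i\ne j$. The Gram matrix of any four or fewer of them then has eigenvalues at least $3/4$. For admissible vectors, put $\theta_i(t):=(1-|t-i|)_+$ and
\[
\Gamma(t):=\sum_{i=1}^N\theta_i\big(\min\{t,N\}\big)e_i,\qquad t\in\R.
\]
This path lies in $\B$, is $2$-Lipschitz, and equals $0$ for $t\le0$. We claim that
\begin{align}
\norm{\Gamma(t')-\Gamma(t)}&\ge\tfrac15\min\{t'-t,1\}&&\text{if }\;0\le t<t'\le N,\label{path1}\\
\norm{\Gamma(t)-b\,\Gamma(t-2)}&\ge\tfrac12&&\text{if }\;2\le t\le N,\;0\le b\le1.\label{path2}
\end{align}
For \eqref{path1}, some interval $[k-1,k]$ meets $[t,t']$ in a set of length at least $\frac12\min\{t'-t,1\}$. This length equals $\sum_{i=k}^N(\theta_i(t')-\theta_i(t))$. At most four of the coefficients $\theta_i$ differ between $t$ and $t'$, so the Cauchy--Schwarz inequality gives the claim with the constant $\sqrt3/8>1/5$. For \eqref{path2}, the two coefficient vectors have disjoint supports, and $\sum_i\theta_i(t)^2\ge1/2$.

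Let $\Delta(x)$ be the distance from $x$ to the path. On the tube $\{\Delta<4\kappa\}$, define
\[
\tau(x):=\frac{\int_0^Nt\,w(x,t)\,dt}{\int_0^Nw(x,t)\,dt},\qquad w(x,t):=\big(5\kappa-\norm{x-\Gamma(t)}\big)_+ .
\]
The denominator is at least $\kappa^2/4$. If $x,x'$ lie in the tube and $\norm{x-x'}\le\kappa$, then by \eqref{path1} the supports of $w(x,\cdot)$ and $w(x',\cdot)$ in $[0,N]$ lie in one interval of length $55\kappa$. Writing
\[
\tau(x')-\tau(x)=\frac{\int_0^N(t-\tau(x))\big(w(x',t)-w(x,t)\big)\,dt}{\int_0^Nw(x',t)\,dt},
\]
we obtain for such points, with $K_0:=4\cdot55^2$, that
\begin{equation}\label{tau}
|\tau(x')-\tau(x)|\le K_0\norm{x'-x}\quad\text{and}\quad\norm{x-\Gamma(\tau(x))}\le115\kappa .
\end{equation}

{\em The mapping.} Let $\sigma$ equal $1$ on $[0,\kappa]$ and $-2$ on $[2\kappa,\infty)$. Let $b$ equal $1$ on $[0,2\kappa]$ and $0$ on $[3\kappa,\infty)$. Interpolate both functions affinely and set
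\[
S(x):=b(\Delta(x))\,\Gamma\big(\tau(x)+\sigma(\Delta(x))\big)
\]
on the tube, with $S:=0$ elsewhere. By \eqref{tau}, $S$ is locally Lipschitz, and hence Lipschitz, with an absolute constant. It vanishes for $\norm x\ge2$, which proves (i). For nonadmissible vectors we put $S:=0$, in which case (i) and (iii) are trivial.

For admissible vectors, a point $x$ is regular unless $\Delta(x)<\kappa$ and $\tau(x)>N-1$. Indeed, if $\Delta(x)<\kappa$ and $\tau(x)\le N-1$, then \eqref{path1} and \eqref{tau} give $\norm{x-S(x)}\ge\frac15-115\kappa$. If $\Delta(x)\ge\kappa$ and $S(x)$ lies on the path, then $\norm{x-S(x)}\ge\kappa$. The only remaining case is $2\kappa<\Delta(x)<3\kappa$ with $\tau(x)>2$, where \eqref{path2} gives $\norm{x-S(x)}\ge\frac12-115\kappa$.

{\em Proof of} (ii). Put $T:=\lfloor e^{d/1000}\rfloor$ and $N:=2T$, and let $e_1,\ldots,e_N$ be independent random sign vectors. Denote by $S_k$ the mapping built from $e_1,\ldots,e_k$, so that $S=S_N$.

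Suppose that $e_1,\ldots,e_N$ are admissible, that $0\le k\le N-2$, and that $\ip{x,e_i}\le1/4$ for all $i>k$. For $t\in[k+1,N]$, an integer $i$ nearest to $t$ satisfies $\ip{\Gamma(t),e_i}\ge11/24$, and hence $\norm{x-\Gamma(t)}>5\kappa$. If $x$ lies in the tube, these parameters therefore affect neither $\Delta(x)$ nor $\tau(x)$, and $\tau(x)\le k+1$. Whether or not $x$ lies in the tube, we conclude that $x$ is regular and $S(x)=S_{k+2}(x)$. The same conclusion holds whenever $\norm x>2$.

Consider an auxiliary run in which the $j$th query $x^j$ is answered using $S_{2j}$. Then $x^j$ is independent of the vectors $e_i$ with $i>2j-2$. By \eqref{hoeffding}, outside an event of probability at most
\[
4T^2e^{-d/288}+2T^2e^{-d/128}\le6e^{-d/1000},
\]
the vectors are admissible and every query with $\|x^j\|\le2$ satisfies $\langle x^j,e_i\rangle\le1/4$ for all $i>2j-2$. In this case the auxiliary run coincides with the true run, and all queries are regular.

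{\em Proof of} (iii). Put $h:=\kappa\eta/8$, choose $\vartheta$ uniformly in $[0,1]$, and consider the intervals $h(i+\vartheta)+[0,(1-\eta/2)h]$ for $i\in\mathbb Z$. A given number misses all of them with probability $\eta/2$. Let $\bar\Delta:=\min\{\Delta,3\kappa\}$. With $I,I'$ ranging over these intervals, take the nonempty sets among
\[
\{x\mid\bar\Delta(x)\in I,\ \tau(x)\in I'\}\;\text{ for }\;3\kappa\notin I,\qquad\{x\mid\bar\Delta(x)\in I\}\;\text{ for }\;3\kappa\in I.
\]
Each point is covered with probability at least $1-\eta$. On a set of the first kind, $S$ varies by at most $(7/\kappa+2)h\le\eta$. On a set of the second kind, $\norm S\le h/\kappa$. For points in distinct sets, the values of $\bar\Delta$ or of $\tau$ differ by at least $\eta h/2$. By \eqref{tau}, we may take $r_0:=\eta h/(2K_0)$.
\end{proof}

\subsection{Deterministic Methods for Convex Functions}

Suppose that an oracle reports a gradient $G$ of norm close to one. The true gradient may then be either $0$ or $2G$. We want it to be $2G$ at the output of the method. A convex function cannot have a large gradient only locally, and so we split the variables into many blocks with widely separated scales. As one moves away from the output, the slope in a block is removed together with the slopes in all finer blocks. Only one block at a time has an excessive error, and its share of the total is small.

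\begin{Theorem}\label{thm:det}
There are an integer $m$ and a number $R_0$, depending only on $c$, such that the following holds for $R\ge R_0$ and $n\ge2000m$. If a deterministic method with $N$ calls always succeeds on $\mathcal G_0(n,R)$, then
\[
m(N+1)>e^{\lfloor n/m\rfloor/1000}.
\]
\end{Theorem}

\begin{proof}
Put $\beta:=(2+c)/4\in(c/2,1)$. Choose an integer $m$ and a number $M\ge2$ with
\begin{equation}\label{mM}
\beta^2\big[(1+27K/M)^2+25/m\big]\le1 .
\end{equation}
Let $d:=\lfloor n/m\rfloor$ and write $x=(x_1,\ldots,x_m,x')$ with $x_j\in\R^d$ and $x'\in\R^{n-md}$. Define
\[
\gamma:=\beta/\sqrt m,\qquad r_j:=M^{m+1-j},\qquad C:=3r_1\B\times\cdots\times3r_m\B\times\{0\}.
\]
Then $C\subset R_0\B$ for $R_0:=6M^m$. With $u$ from Lemma~\ref{lem:field}, put
\begin{equation}\label{hardoracle}
U(x):=\big(u(x_1/r_1),\ldots,u(x_m/r_m),0\big),\qquad p(x):=\Pi_C\big(x-\gamma U(x)\big).
\end{equation}
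Lemma~\ref{lem:field}(i) gives $U=U\circ\Pi_C$.

Suppose that $m(N+1)\le e^{d/1000}$, and run the method with the answers $p$. Computing these answers and the value of $U$ at the output $\hat x$ takes at most $m(N+1)$ evaluations of $u$. Since $6e^{-d/1000}<1$, we can fix a realization for which all the vectors $v_j:=u(\hat x_j/r_j)$ have norm one. We construct $g\in\mathcal G_0(n,R)$ for which $p$ is an oracle and $\hat x$ has residual greater than $c$.

Let $\hat p:=\Pi_C(\hat x-2\gamma U(\hat x))$. Writing $z:=y-\hat p$, define the convex functions
\begin{equation}\label{hardg}
\phi_J(y):=2\gamma\sum_{j<J}\ip{v_j,z_j}+4\gamma\norm{z_J},\qquad\phi:=\max_{1\le J\le m}\phi_J,\qquad g:=\phi+\iota_C .
\end{equation}

{\em The residual at $\hat x$.} All the functions $\phi_J$ vanish at $\hat p$, so $2\gamma U(\hat x)\in\partial\phi_m(\hat p)\subset\partial\phi(\hat p)$. Also $\hat x-2\gamma U(\hat x)-\hat p\in N_C(\hat p)$. Thus $\hat x-\hat p\in\partial g(\hat p)$, which means that $P(\hat x)=\hat p$.

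If $\norm{\hat x_j-2\gamma v_j}\le3r_j$, then $\norm{\hat x_j-\hat p_j}=2\gamma$. Otherwise $\norm{\hat x_j}>3r_j-2\ge2r_j$, so $v_j=\hat x_j/\norm{\hat x_j}$ and $\norm{\hat x_j}>3r_j+2\gamma$. In both cases $\norm{\hat x_j-\hat p_j}\ge2\gamma$, and therefore
\begin{equation}\label{badres}
\norm{\hat x-P(\hat x)}\ge2\gamma\sqrt m=2\beta>c .
\end{equation}

{\em Validity of the oracle.} Take any $x\in\R^n$. Put $y:=p(x)$ and $z:=y-\hat p$, and choose $J$ with $\phi(y)=\phi_J(y)$. For $j<J$, the inequality $\phi_j(y)\le\phi_J(y)$ gives
\[
4\norm{z_j}\le2\sum_{j\le i<J}\ip{v_i,z_i}+4\norm{z_J}\le2\norm{z_j}+4\sum_{i>j}\norm{z_i}.
\]
Since $\norm{z_i}\le6r_i$, we get $\norm{z_j}\le24r_j/M$. The $j$th blocks of $\Pi_C(x)$ and $\Pi_C(\hat x)$ are within $\gamma$ of $y_j$ and within $2\gamma$ of $\hat p_j$, respectively. They are thus at distance at most $24r_j/M+3\le27r_j/M$ from each other. Hence
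\begin{equation}\label{close}
\norm{u(x_j/r_j)-v_j}\le27K/M\quad\text{for all }\;j<J.
\end{equation}
Pick $a\in\partial\phi_J(y)\subset\partial\phi(y)$ and put $e:=a-\gamma U(x)$. We have $a_j=2\gamma v_j$ for $j<J$, $\norm{a_J}\le4\gamma$, and $a_j=0$ for $j>J$. By \eqref{close}, the corresponding blocks of $e$ have norms at most $\gamma(1+27K/M)$, $5\gamma$, and $\gamma$. Thus \eqref{mM} yields $\norm e\le1$. Since $x-\gamma U(x)-y\in N_C(y)$, we get $x+e-y\in\partial g(y)$, that is,
\begin{equation}\label{backward}
p(x)=P(x+e)\quad\text{with }\;\norm e\le1 .
\end{equation}
The mapping $P$ is nonexpansive, so $p$ is an oracle for $g$. With this oracle the method returns $\hat x$, and it fails by \eqref{badres}.
\end{proof}

Together with Proposition~\ref{prop:outer}(ii), this shows that the deterministic complexity of $\mathcal G_\varrho(n,R)$ is $e^{\Theta(n)}$ for all fixed $\varrho\in[0,1)$ and $R\ge R_0$.

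\begin{Remark}[other error criteria]\label{rem:criteria}
Let $\Phi_x:=g+\frac12\norm{\cdot-x}^2$. Relation \eqref{backward} says that $\dist(0,\partial\Phi_x(p(x)))\le1$, which is the residual criterion of \cite{rock}. By strong convexity it implies $\Phi_x(p(x))\le\min\Phi_x+\frac12$, which is a value criterion of the kind used in the proximal gradient method of \cite{kmpt}. Theorem~\ref{thm:det} therefore holds for these stronger oracles as well.

The theorem also persists if the values of $g$ are supplied with error at most $12R_0$, because $|\phi|\le12R_0$ on $C$. In the original units this error is a multiple of $\lambda\ve^2$ depending only on $c$. Exact values of $F$ would remove the obstruction. Indeed, put $s:=\sqrt{c^2-1}$. If the residual at $x$ exceeds $c$, then a move of length $s$ in the direction of $-G(x)$ decreases $F$ by at least $s^2/2$, and exact values allow one to test this.
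\end{Remark}

The same construction shows that confidence cannot be increased at logarithmic cost.

\begin{Corollary}\label{cor:conf}
There is $a>0$, depending only on $c$, such that the following holds for $R\ge R_0$, all small $\alpha>0$, and all $n\ge\log(1/\alpha)$. Every randomized method with success probability at least $1-\alpha$ on $\mathcal G_0(n,R)$ needs at least $\alpha^{-a}$ calls.
\end{Corollary}

\begin{proof}
The preceding construction works for any block size $d$ with $md\le n$. Fix $u$, and let $X$ be the set of points $x$ for which all $x_j/r_j$ are regular. Formula \eqref{hardg} associates with each $\hat x\in X$ a function $g_{\hat x}$ that satisfies \eqref{badres} and has the oracle \eqref{hardoracle}. Choose a $(\beta-c/2)$-net $Y$ inside $\{x\in X\mid x'=0,\ \norm x\le R_0+2\}$ with $|Y|\le e^{bd}$, where $b\ge m$ depends only on $c$.

For each of these functions the residual is $1$-Lipschitz, does not increase when $x'$ is replaced by $0$, and exceeds $2$ outside $(R_0+2)\B$. Hence every point of $X$ has residual greater than $c$ for some $g_y$ with $y\in Y$. If $d$ is large and $m(N+1)\le e^{d/1000}$, then a method with $N$ calls fails with probability at least $e^{-bd}/2$ for random $u$ and uniformly chosen $y\in Y$. For $d:=\lfloor b^{-1}\log(1/(4\alpha))\rfloor$, this probability is at least $2\alpha$. Thus $m(N+1)>e^{d/1000}$, which proves the claim.
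\end{proof}

\subsection{Randomized Methods for Convex Functions}

The function in \eqref{hardg} is chosen after the output is known. We now show that this is essential.

\begin{Theorem}\label{thm:cvx}
For all $R\ge1$ and $\alpha\in(0,1)$, there is a number $N$, independent of $n$, such that some randomized method with $N$ calls has success probability at least $1-\alpha$ on the convex functions in $\mathcal D(n,R)$, and hence on $\mathcal G_0(n,R)$. The number $\log N$ is bounded by a polynomial in $R$, $1/\alpha$, and $1/(c-1)$.
\end{Theorem}

The proof rests on a compactness property of random convex functions. As information about such a function accumulates, the regularized minimizers of its reweighted conditional means stay in a set whose expected covering number is bounded independently of the dimension. We prove this by an energy increment argument in the spirit of the weak regularity lemma \cite{fk}.

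\begin{Lemma}\label{lem:cover}
Let $F$ be a random convex function in $\mathcal D(n,R)$ on a finite probability space. Let $\E_1,\ldots,\E_N$ be the conditional expectations for a filtration $\mathcal F_1\subset\cdots\subset\mathcal F_N$, and let $w_1,\ldots,w_N$ be arbitrary random variables with values in $[0,1]$. Given $\mu,\eta\in(0,1]$, denote by $x^k$ the minimizer of
\[
\Psi_k(x):=\E_k\big[w_k\,(F(x)-F(0))\big]+\tfrac\mu2\norm x^2 .
\]
Then the expected number of closed balls of radius $\eta$ needed to cover $\{x^1,\ldots,x^N\}$ is at most
\[
H:=(2/\theta)^{\,1+2R^2/(\theta\nu)^2},\quad\text{where }\;\nu:=\mu\eta,\quad\bar R:=R/\sqrt\mu,\quad\theta:=\nu^2/(20\bar R^2).
\]
\end{Lemma}

\begin{proof}
Each $\Psi_k$ is $\mu$-strongly convex and has a $2$-Lipschitz gradient. By \eqref{gap},
\begin{equation}\label{Psi}
\Psi_k(0)=0\quad\text{and}\quad\Psi_k(x)\ge\tfrac\mu2\norm x^2-\tfrac12R^2 .
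\end{equation}
We grow a rooted tree. Each node carries a point $y\in\R^n$ and a list of unit vectors, which is initially empty. The root carries the origin. For each vector $h$ in its list, a node has two possible children, carrying the points $y\pm\frac12\theta\nu h$. A child is created when it is first visited.

For $k=1,\ldots,N$, make the following pass starting from the root. At a node with point $y$, put $b:=\nabla\Psi_k(y)$. If $\norm b\le\nu$, end the pass. Otherwise look for the first vector $h$ in the list with $|\ip{b,h}|\ge\theta\norm b$, and if there is none, append $h:=b/\norm b$ to the list. Then go to the child carrying $y-\frac12\theta\nu\operatorname{sign}(\ip{b,h})h$.

Each move decreases $\Psi_k$ by at least $(\theta\nu)^2/4$. By \eqref{Psi}, the tree has depth at most $2R^2/(\theta\nu)^2$, and all its points lie in $\bar R\B$. By strong convexity, the $k$th pass ends within distance $\nu/\mu=\eta$ of $x^k$. It thus suffices to bound the expected number of nodes.

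Identify a possible node by the sequence of list positions and signs leading to it. Fix one, let $B$ be the event that it is created, and let $l$ be the final length of its list, with $l:=0$ outside $B$. Distinct vectors in the list have inner products of absolute value less than $\theta$. The norm of their Gram matrix is thus at most $1+\theta l$, and so
\begin{equation}\label{bessel}
\sum_{h\text{ in the list}}\ip{z,h}^2\le(1+\theta l)\norm z^2\quad\text{for all }\;z\in\R^n .
\end{equation}
The event that a vector $h$ is appended at this node in the $k$th pass belongs to $\mathcal F_k$. On this event, $y$ and $h$ are $\mathcal F_k$-measurable, and Jensen's inequality gives
\[
\nu^2<\ip{b,h}^2\le2\,\E_k\big[\ip{\nabla F(y),h}^2+\ip{\mu y,h}^2\big].
\]
Multiply by the indicator of this event, take expectations, and sum over $k$. Using \eqref{bessel} with the bounds $\norm{\nabla F(y)}\le R+\bar R\le2\bar R$ and $\norm{\mu y}\le\bar R$, we obtain
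\[
\nu^2\,\E l\le10\bar R^2\big(\PP(B)+\theta\,\E l\big).
\]
By the choice of $\theta$, this means that $\E l\le\PP(B)/\theta$. A node has at most $2l$ children, so the expected number of nodes at depth $q$ is at most $(2/\theta)^q$. Summing over the possible depths gives the bound $H$.
\end{proof}

We apply the lemma through Yao's principle \cite{yao}. Fix the parameters
\[
\eta:=(c-1)/10,\qquad\mu:=\alpha^2\eta/(2R^2),\qquad N:=\lceil2H/\alpha\rceil,
\]
and a continuous function $w:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1+5\eta]$ and to $1$ on $[1+6\eta,\infty)$. Queries and outputs are restricted to a finite $\eta$-net $X$ of $\bar R\B$. The answers at these points have norm at most $2\bar R+1$, and we round them to a fixed finite $\eta$-net of the ball of this radius. The following deterministic method is designed for a known, finitely supported distribution of pairs $(F,G)$. It looks for a point where the gradients that are too large cancel on average.

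\begin{Algorithm}[method for a known distribution]\label{alg:bayes}\

{\bf Step 0} (initialization). Set $k:=1$.

{\bf Step 1} (balancing point). Let $\E_k$ be the conditional expectation given the first $k-1$ rounded answers. Select a zero $x^k\in\bar R\B$ of
\[
V_k(x):=\E_k\big[w(\norm{\nabla F(x)})\nabla F(x)\big]+\mu x .
\]

{\bf Step 2} (query). Call the oracle at a point $\tilde x^k\in X$ with $\|\tilde x^k-x^k\|\le\eta$, and let $G^k$ be the rounded answer. If $k<N$, repeat from Step~1 with $k+1$ in place of $k$.

{\bf Step 3} (output). Find the least $k$, and then the least $j<k$, with $\|x^k-x^j\|\le2\eta$, and return $\tilde x^j$. If there is no such pair, return $\tilde x^1$.
\end{Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Convexity and \eqref{gap} give $\ip{\nabla F(x),x}\ge F(x)-F(0)\ge-R^2/2$. Hence $\ip{V_k(x),x}>0$ for $\norm x=\bar R$. Since $V_k$ is continuous, Brouwer's theorem provides the zero in Step~1. Finding it requires no calls.

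The point $x^k$ minimizes the function $\Psi_k$ of Lemma~\ref{lem:cover} for the weight $w_k:=w(\|\nabla F(x^k)\|)$. If Step~3 finds no pair, then covering $\{x^1,\ldots,x^N\}$ takes $N$ balls of radius $\eta$. By Markov's inequality, this has probability at most $H/N\le\alpha/2$.

Now condition on a history of $k-1$ answers for which Step~3 selects the pair $(j,k)$. Such a history determines $x^k$, $\tilde x^j$, and $G^j$. Put $A:=\nabla F(x^k)$ and $q:=\E_kw_k$. Since $\|x^k-\tilde x^j\|\le3\eta$, we have $\|A-G^j\|\le1+4\eta$. Whenever $w_k>0$, it follows that
\[
2\eta\le\norm A^2-(1+4\eta)^2\le2\langle A,G^j\rangle-\|G^j\|^2 .
\]
Multiply by $w_k$, apply $\E_k$, and use $\E_k[w_kA]=-\mu x^k$. If $q>0$, this gives
\[
2\eta q\le2\mu\bar R\,\|G^j\|-q\|G^j\|^2\le\mu^2\bar R^2/q=\mu R^2/q .
\]
Thus $q\le\alpha/2$. If the output fails, then $\norm A>c-3\eta=1+7\eta$, and so $w_k=1$. The conditional probability of failure is therefore at most $\alpha/2$. Altogether, Algorithm~\ref{alg:bayes} fails with probability at most $\alpha$.

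It remains to remove the dependence on the distribution. Define the {\em type} of a pair $(F,G)$ as its table of rounded answers on $X$ together with the set of points of $X$ having residual greater than $c$. There are finitely many types. There are also finitely many deterministic methods that make $N$ calls in $X$, use only rounded answers, and return a point of $X$. The success of such a method depends only on the type.

Choosing one pair of each type, we have shown that every distribution on types admits a method that fails with probability at most $\alpha$. By von Neumann's minimax theorem, some distribution on methods fails with probability at most $\alpha$ for every type.
\end{proof}

\begin{Remark}[smooth convex minimization]
Consider the convex functions with a $1$-Lipschitz gradient and a minimizer in $R\B$. This class is contained in $\mathcal D(n,R)$ and contains the envelopes of all $g\in\mathcal G_0(n,R)$. For $R\ge R_0$, Theorems~\ref{thm:det} and~\ref{thm:cvx} thus give the separation stated in Section~\ref{sec:intro} for inexact gradient oracles.
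\end{Remark}

\subsection{Randomized Methods for Weakly Convex Functions}

The function $\pi$ in \eqref{pi} comes from the following extremal problem.

\begin{Lemma}\label{lem:pi}
Put $s:=\sqrt{c^2-1}$ and
\begin{equation}\label{omega}
\omega:=\max_{c-1\le\gamma\le1}\frac{2\gamma(1-\gamma)}{s^2+\gamma^2}.
\end{equation}
Then $\pi(c)=1/(1+\omega)$. Moreover, if $\norm{A-G}\le1$ and $\norm G\ge c-1$, then
\[
Q(A,G):=\frac{2\ip{A,G}}{s^2+\norm G^2}\ge-\omega,\qquad\text{and}\qquad Q(A,G)\ge1\;\text{ whenever }\;\norm A\ge c .
\]
\end{Lemma}

\begin{proof}
The derivative of the fraction in \eqref{omega} has the sign of $s^2-2\gamma s^2-\gamma^2$. This expression decreases for $\gamma>0$, vanishes at $\gamma=s(c-s)$, and equals $2(c-1)(2-c^2)$ at $\gamma=c-1$. For $c\le\sqrt2$, the maximum is thus attained at $s(c-s)$ and equals $(c-s)/s$. For $c\ge\sqrt2$, it is attained at $c-1$ and equals $(2-c)/c$. The two bounds on $Q$ follow from $\ip{A,G}\ge\norm G^2-\norm G$ and from $2\ip{A,G}\ge\norm A^2+\norm G^2-1$.
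\end{proof}

Unlike the reduced methods of \cite{kmt,kmpt}, the next algorithm keeps moving when descent can no longer be certified. It returns a random iterate, as in \cite{gl}.

\begin{Algorithm}[relaxed proximal point method with random output]\label{alg:random}\

{\bf Step 0} (initialization). Choose $\alpha\in(0,1)$. Set $N:=\lceil R^2/(\alpha s)^2\rceil$, $x^1:=0$, and $k:=1$.

{\bf Step 1} (inexact proximal mapping). Compute $G^k:=G(x^k)$, which is $x^k-p(x^k)$ for a proximal oracle. If $\|G^k\|\le c-1$, return $x^k$.

{\bf Step 2} (update). Set
\[
x^{k+1}:=x^k-\frac{2\alpha s^2}{s^2+\|G^k\|^2}\,G^k .
\]
If $k<N$, repeat from Step~1 with $k+1$ in place of $k$.

{\bf Step 3} (output). Return $x^j$ for an index $j$ chosen uniformly from $\{1,\ldots,N\}$.
\end{Algorithm}

\begin{Theorem}\label{thm:upper}
Algorithm~{\rm\ref{alg:random}} has success probability at least $\pi(c)-\alpha$ on $\mathcal D(n,R)$, and hence on $\mathcal G_\varrho(n,R)$ for every $\varrho\in[0,1)$.
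\end{Theorem}

\begin{proof}
A point returned in Step~1 has residual at most $c$. Suppose that Step~3 is reached, and put $Q_k:=Q(\nabla F(x^k),G^k)$. Each move has length at most $\alpha s$, so \eqref{descent} gives
\[
F(x^{k+1})\le F(x^k)-\alpha s^2Q_k+\tfrac12\alpha^2s^2 .
\]
Summing and using \eqref{gap}, we get $N^{-1}\sum_kQ_k\le\alpha$. Let $q$ be the fraction of indices with residual greater than $c$. Lemma~\ref{lem:pi} yields $q-(1-q)\omega\le\alpha$, and hence $q\le1-\pi(c)+\alpha$.
\end{proof}

We finally show that no method does better at subexponential cost. Any positive amount of weak convexity permits oscillations whose phase the oracle need not reveal. We build them as laminates, a standard device in the calculus of variations \cite{muller}, and align them with the field of Lemma~\ref{lem:field}.

\begin{Theorem}\label{thm:lower}
For all $\varrho,\alpha\in(0,1)$, there are numbers $R_1$ and $n_1$, depending only on $c,\varrho,\alpha$, such that the following holds for $R\ge R_1$ and $n\ge n_1$. Every randomized method with at most $e^{n/1000}-1$ calls has success probability at most $\pi(c)+\alpha$ on $\mathcal G_\varrho(n,R)$.
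\end{Theorem}

\begin{proof}
We may assume that $\pi(c)+\alpha<1$.

{\em A periodic profile in the plane.} Choose $c'\in(c,2)$ with $\pi(c')\le\pi(c)+\alpha/4$, and let $\gamma'\in[c'-1,1)$ attain the maximum in \eqref{omega} for $c'$. Put
\[
a:=\frac{c'^2-1+\gamma'^2}{2\gamma'}\in(0,c'],\qquad b:=1-\gamma',\qquad h:=\sqrt{c'^2-a^2}.
\]
The points $(a,\pm h)$ and $(-b,0)$ lie on the unit circle centered at $(\gamma',0)$. The points $(a,\pm h)$ have norm $c'$, and $b/(a+b)=1-\pi(c')$ by Lemma~\ref{lem:pi}. Fix $\beta\in(c/c',1)$ and $\delta>0$ with $\beta+4\delta\le1$ and $\beta c'\ge c+2\delta$, and put $\gamma:=\beta\gamma'$.

Choose three smooth $1$-periodic functions as follows. The function $W_1$ satisfies $-b\le W_1'\le a$, with $W_1'=a$ on an interval $I$ of length close to $b/(a+b)$. The function $W_2$ satisfies $|W_2'|\le h$, with equality on most of a period. The function $\psi$ takes values in $[0,1]$, vanishes outside $I+\mathbb Z$, and equals $1$ on a subinterval filling most of $I$. For a large integer $k$, define
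\[
W(t_1,t_2):=\beta\big[W_1(t_1)+k^{-1}\psi(t_1)W_2(kt_2)\big].
\]
The vector $\beta^{-1}\nabla W$ is within $O(1/k)$ of the triangle with vertices $(a,\pm h)$ and $(-b,0)$. It equals $(a,\pm h)$ on a subset of $[0,1]^2$ of area close to $b/(a+b)$. We can therefore arrange that
\begin{align}
&\norm{\nabla W-(\gamma,0)}\le1-3\delta\quad\text{everywhere},\label{W1}\\
&\norm{\nabla W}\ge c+2\delta\quad\text{on a subset of $[0,1]^2$ of area at least }1-\pi(c)-\alpha/2.\label{W2}
\end{align}

{\em A random function on $\R^n$.} Take $S$ and $u$ from Lemma~\ref{lem:field} with $d=n$. Let $\eta\le\min\{\alpha,\kappa\}/4$ be a small positive number, and draw the family of sets $A$ from part (iii) of that lemma. Independently, draw a random sign vector $\xi$ and a phase $(\vartheta_1,\vartheta_2)$ uniform on $[0,1]^2$. For each $A$, put
\[
A':=\{x\in A\mid x\text{ is regular and }|\ip{u(x),\xi}|\le\eta\},
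\]
and discard $A$ if $A'$ is empty. Pick $q_A\in S(A)$, and let $\chi_A$ be the cutoff of Lemma~\ref{lem:cutoff} for the set $A'$ and the radius $r_0/3$. The supports of these cutoffs are at positive distances from each other. For a small $\zeta>0$, define
\[
\phi(x):=\zeta\sum_A\chi_A(x)\,W\Big(\frac{\norm{x-q_A}}\zeta+\vartheta_1,\ \frac{\ip{\xi,x}}\zeta+\vartheta_2\Big).
\]

Suppose that $x$ is within $\eta$ of a point $x'\in A'$. Then $x-q_A$ is within $2\eta$ of $x'-S(x')$, which has norm at least $\kappa$. Consequently $\norm{x-q_A}\ge\kappa/2$, and the unit vector $v:=(x-q_A)/\norm{x-q_A}$ satisfies
\[
\norm{v-u(x)}=O(\eta)\quad\text{and}\quad|\ip{v,\xi}|=O(\eta)
\]
with absolute constants. On the support of $\chi_A$, we have
\[
\nabla\phi=\chi_AZ+\zeta W\nabla\chi_A,\quad\text{where }\;Z:=(\partial_1W)v+(\partial_2W)\xi .
\]
Since $\norm{\nabla W}\le2$, we can use \eqref{W1} to fix $\eta$ so small that $\norm{Z-\gamma u(x)}\le1-2\delta$ and $\norm Z\ge\norm{\nabla W}-\delta$ there. Next fix $\zeta$ so small that $\zeta|W|\norm{\nabla\chi_A}\le\delta$. The origin is also within $1-2\delta$ of $\gamma u(x)$, and hence so is $\chi_AZ$. It follows that
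\begin{equation}\label{phi1}
\norm{\nabla\phi(x)-\gamma u(x)}\le1-\delta\quad\text{for all }\;x\in\R^n .
\end{equation}
On $A'$ we have $\chi_A=1$ and $\nabla\chi_A=0$, so $\nabla\phi=Z$.

The Hessian of $\norm{\cdot-q_A}$ has norm at most $2/\kappa$ near the support of $\chi_A$, and locally at most one summand of $\phi$ is nonzero. Thus $\nabla\phi$ is Lipschitz continuous with a constant $\Lambda$. The numbers $\eta,r_0,\zeta,\Lambda$ depend only on $c$ and $\alpha$.

{\em The objective and its oracle.} Choose
\[
r\ge\max\{\Lambda/\varrho,\ 4\Lambda/\delta,\ 4/(c^2-1),\ 2\},
\]
put $R_1:=3r$ and $C:=3r\B$, and define
\[
g(y):=r\phi(y/r)+\iota_C(y),\qquad p(x):=\Pi_C\big(x-\gamma u(x/r)\big).
\]
Then $g\in\mathcal G_\varrho(n,R)$. The optimality condition for the proximal point reads $P(x)=\Pi_C(x-\nabla\phi(P(x)/r))$. Write $\bar x:=\Pi_C(x)/r$. Since $\norm{\nabla\phi}\le2$, we get $\norm{P(x)-r\bar x}\le2$, and therefore
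\begin{equation}\label{proxapprox}
\norm{P(x)-\Pi_C\big(x-\nabla\phi(\bar x)\big)}\le2\Lambda/r\le\delta/2 .
\end{equation}
As $u(x/r)=u(\bar x)$, estimates \eqref{phi1} and \eqref{proxapprox} show that $p$ is an oracle for $g$.

We claim that $x$ has residual greater than $c$ whenever the vector $z:=\nabla\phi(\bar x)$ satisfies $\norm z\ge c+\delta$. We have
\[
x-\Pi_C(x-z)=z+t(x-z)\quad\text{for some }\;t\ge0 .
\]
If $t>0$, then $\norm x>3r-2\ge2r$, and so $u(\bar x)=x/\norm x$. In this case \eqref{phi1} gives $\ip{z,u(\bar x)}\ge(c^2-1)/2$, whence $\ip{z,x-z}\ge r(c^2-1)-4\ge0$. For every $t\ge0$ we thus get $\norm{x-\Pi_C(x-z)}\ge\norm z$, and \eqref{proxapprox} proves the claim.

{\em The probability of failure.} Run the given method with the oracle $p$, and let $x$ be its output. The oracle depends only on $u$. Given $S$, the point $x$ is therefore independent of the family $\{A\}$, of $\xi$, and of the phase. Counting $\bar x$ as one more evaluation of $u$, we deduce from Lemma~\ref{lem:field}(ii,iii) and \eqref{hoeffding} that $\bar x$ belongs to some $A'$ with probability at least
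\[
1-6e^{-n/1000}-\eta-2e^{-n\eta^2/2}.
\]
This is at least $1-\alpha/2$ for all $n\ge n_1$ with a suitable $n_1$.

Conditionally on all random choices except the phase, the argument of $W$ at such a point $\bar x$ is uniform modulo $\mathbb Z^2$. By \eqref{W2}, we then have $\norm{\nabla\phi(\bar x)}\ge c+\delta$ with probability at least $1-\pi(c)-\alpha/2$. The method thus fails with probability at least $1-\pi(c)-\alpha$ on average over the random pair $(g,p)$. Fixing a realization for which this bound holds completes the proof.
\end{proof}

\begin{Remark}[interpretation of $\pi$]
The number $1-\pi(c)$ is the largest possible value of $\PP(\norm{Y-\E Y}\ge c)$ for a random vector $Y$ in the unit ball of $\R^n$ with $n\ge2$. Indeed, this probability is zero if $\norm{\E Y}<c-1$. Otherwise apply Lemma~\ref{lem:pi} to $G:=\E Y$ and $A:=\E Y-Y$, for which $\E Q(A,G)=0$. Equality is attained when $A$ has the mean-zero distribution on the three points used in the last proof with $c'=c$.
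\end{Remark}

\section{Conclusions and Further Research}\label{sec:concl}

For a proximal oracle of small fixed precision $\ve$, we have identified the accuracy that can be reached with a number of calls independent of the dimension. The limit is $2\ve$ for deterministic methods on both convex and weakly convex functions, so the threshold in the null-iteration test of \cite{kmpt} is optimal. For randomized methods with confidence arbitrarily close to one, the limit is $\ve$ in the convex case and $2\ve$ in the weakly convex case. In the latter case, \eqref{pi} gives the exact tradeoff between accuracy and confidence.

Several questions remain open. The bound in Theorem~\ref{thm:cvx} is exponential in a polynomial of the precision ratio $R$, and we do not know whether an explicit method can have a cost polynomial in $R$ for fixed $c$ and $\alpha$. We have not determined the complexity at the endpoints $c=1$ and $c=2$. It would also be of interest to find the corresponding limits for resolvents of maximal monotone operators, where no descent inequality is available.

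\end{document}
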